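# A Cube-Root Law for Inference-Time Scaling of Diffusion Models via Optimal Resampling of Girsanov Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

`URGE` corrects a guided diffusion by giving Girsanov weights to $N$ trajectories and resampling them after each of $K$ Euler steps. We determine how many particles this requires under the best possible resampling rule. Whenever the guidance differs from the reward gradient, the smallest worst-case mean squared error of an unbiased rule has exact order $\min\{1,K^{1/3}/N\}$. The known rates are $K/N$ for multinomial resampling and $K^{1/2}/N$ for minimal-variance branching. The optimum is attained by `KIN`, a rule that rounds the weights along the ancestral tree. It uses no positions, derivatives or extra model evaluations, and its error bound has no explicit dependence on the dimension. Below the threshold $N\asymp K^{1/3}$, under a nondegeneracy condition, every unbiased rule collapses to one trajectory driven by uncorrected guidance. Bounded particle-space weights have no such threshold.

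## 1 Introduction

A diffusion model generates a sample from $p_{\rm data}$ by simulating
$$dX_t=v(X_t,t)\,dt+V(t)\,dB_t,\qquad X_0\sim\mathcal N(0,I_d),\quad t\in[0,1].$$
At inference time one often wants the tilted law $q\propto p_{\rm data}\,e^{r(\cdot,1)}$ instead. Adding a guidance drift $V^2\nabla G$ moves samples toward high reward, but is generally biased. `URGE` (Wang et al., 2026) corrects the bias by Sequential Monte Carlo (SMC) with Girsanov path weights. Its authors show that a backward conditional expectation of these weights recovers the particle-space weights of `FK-Corrector` (Skreta et al., 2025) and `AFDPS` (Chen et al., 2025).

Their Algorithm 1 resamples at every step, whereas their continuous-time analysis resamples at a bounded rate. The difference matters because the path weight contains an Itô integral. One step changes a particle-space weight by $O(1/K)$, but it changes a path weight by order $K^{-1/2}$, independently for each particle. Resampling must convert these fluctuations into integer offspring counts. This leads to the following question.

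> **How many particles does `URGE` need as the grid is refined, if the resampling rule is chosen optimally?**

For multinomial resampling, the guarantees of Zhu and Lu (2026) and Golowich et al. (2026) require $N$ at least linear in $K$. Zhu et al. (2026) give a Brownian example whose error is $\Theta(K/N)$. In continuous-time filtering, minimal-variance branching has error bounds of order $K^{1/2}/N$ (Crisan, 2003; Bain and Crisan, 2009, Chapter 9). Chopin et al. (2022) identify rules that remain stable as $K\to\infty$, but only for weights $1+O(1/K)$. Hairer and Weare (2014) observed that weights of the present type destabilize branching, and changed the algorithm to avoid this. To our knowledge, neither a rate below $K^{1/2}/N$ nor a matching lower bound over all unbiased rules was known for such weights.

The exponent $1/3$ has a short heuristic explanation. The $n$ descendants of one particle have total weight $n\pm\sqrt{n/K}$. Rounding them separately costs variance $n/\sqrt K$, while rounding their total costs only $\sqrt{n/K}$. Over $K$ steps the latter accumulates to $\sqrt{nK}$, which equals $n^2$ at $n=K^{1/3}$. About $N/K^{1/3}$ families should therefore survive.

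**Contribution.**

- We prove a lower bound of order $\min\{1,K^{1/3}/N\}$ for every unbiased rule, including rules that use all positions and the whole history.
- We prove a matching upper bound for `KIN`, for all bounded measurable functions of the path.
- We show that the same threshold governs the generated samples when $d\ge2$, and we identify the output law below it.

| Resampling at every step | Error | Particles needed |
|---|---|---|
| Multinomial | $K/N$ | $N\gg K$ |
| Best rule that sees only the shuffled current weights | $K^{1/2}/N$ | $N\gg K^{1/2}$ |
| **`KIN`, optimal among unbiased rules** | $K^{1/3}/N$ | $N\gg K^{1/3}$ |

*Table 1. The first two rows are the exact orders in the model of Section 4. The last row is Theorem 3.1.*

## 2 Methodology: Resampling along the Ancestral Tree

### 2.1 Reward-Tilting on a Time Grid

**Assumption 2.1.** $V$ is continuous and positive. The fields $v$ and $\nabla G$ are continuous, and Lipschitz in $x$ uniformly in $t$. The reward satisfies $r\in C^{2,1}$ and $r(\cdot,0)=0$. The functions $\nabla G$, $\partial_tr$, $(1+|x|)\nabla r$ and $\nabla^2r$ are bounded.

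In particular $r$ is bounded. Put $h=1/K$ and $t_k=kh$. With $v,V,\nabla G$ evaluated at $(X_{k-1},t_{k-1})$, one step of `URGE` is
$$X_k=X_{k-1}+h(v+V^2\nabla G)+\sqrt h\,V\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d),$$
$$\log\beta_k=r(X_k,t_k)-r(X_{k-1},t_{k-1})-\sqrt h\,V\nabla G^\top\xi_k-\tfrac h2V^2|\nabla G|^2 .$$
The Itô coefficient of the weight is
$$\sigma=V\nabla(r-G).$$
Let $\mathbb P_K^G$ be the law of this chain, and let $\mathbb P_K$ be its law when $G=0$. For a function $f$ of $X_{0:k}$,
$$\gamma_k(f):=\mathbb E_{\mathbb P^G_K}[f\,\beta_1\cdots\beta_k]=\mathbb E_{\mathbb P_K}[f\,e^{r(X_k,t_k)}].\tag{1}$$
The target path measure is $\mathbb Q_K=\gamma_K/\gamma_K(1)$. Its terminal marginal converges weakly to $q$.

### 2.2 Unbiased Resampling Rules

Generation $0$ consists of $N$ independent initial points. In step $k$, each path $i$ of generation $k-1$ is extended with fresh independent noise. It receives the weight
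$$w^i_k=\beta_k^i/\bar\beta_k,\qquad \bar\beta_k=\tfrac1N\textstyle\sum_i\beta^i_k .$$
It then has $n_k^i$ copies in generation $k$, and all weights are reset. Let $\mathcal F_k$ contain everything up to generation $k$, and let $\mathcal G_k$ contain everything before the resampling in step $k$.

An **unbiased rule** is any choice of offspring counts satisfying
$$n^i_k\in\{0,1,2,\dots\},\qquad \textstyle\sum_in^i_k=N,\qquad \mathbb E[n^i_k\mid\mathcal G_k]=w^i_k .$$
Write $\mu_k$ for the empirical measure of the paths of generation $k$. A uniformly chosen output has law $\mathbb E\mu_K$. We measure the error by
$$\mathrm{MSE}=\sup_{|\varphi|\le1}\mathbb E\big(\mu_K(\varphi)-\mathbb Q_K(\varphi)\big)^2 .$$

### 2.3 The Genealogical Perspective: `KIN`

The descendants of a particle form its *family*. Any two families within a generation are nested or disjoint, so all their total weights can be rounded to neighbouring integers at once.

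> **Algorithm 1. `KIN`: Kinship-ordered INteger rounding**
>
> Set $y^i=w^i_k$, and write $\{y\}$ for the fractional part. While some $y^i$ is not an integer:
>
> 1. Among the particles with non-integer values, choose a pair $i\neq l$ with the most recent common ancestor. Unrelated pairs come last. Break ties by index.
> 2. Draw a mean-zero variable $\Delta$ taking the two values $\min(1-\{y^i\},\{y^l\})$ and $-\min(\{y^i\},1-\{y^l\})$.
> 3. Replace $(y^i,y^l)$ by $(y^i+\Delta,\ y^l-\Delta)$.
>
> Return $n^i_k=y^i$.

Each move preserves the sum and the means and creates a new integer. The rule is therefore unbiased and takes fewer than $N$ moves.

The move is the pivotal step of Deville and Tillé (1998) and Srinivasan (2001), brought to SMC by Gerber et al. (2019). Grafström et al. (2012) apply it to spatially nearest pairs, and Crisan and Lyons (2002) round all nodes of an auxiliary tree. `KIN` applies these ideas to the ancestral tree.

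## 3 Theoretical Analysis: The Cube-Root Threshold

**Theorem 3.1 (Cube-Root Law).** *Let Assumption 2.1 hold with $\sigma\not\equiv0$. There are $c,C>0$, independent of $N$, $K$ and the rule, such that for all $N,K\ge1$:*

1. *every unbiased rule has $\mathrm{MSE}\ge c\min\{1,K^{1/3}/N\}$;*
2. *`KIN` has $\mathrm{MSE}+\|\mathbb E\mu_K-\mathbb Q_K\|_{\rm TV}\le C\min\{1,K^{1/3}/N\}$.*

The lower bound holds for each such problem and is proved in Appendix B.2. The upper bound follows from Lemma A.1 and the next result, which uses only moments of the weights.

**Theorem 3.2 (General Error Bound).** *Let $X_{0:K}$ be any sequentially simulated process with weights $\beta_k(X_{0:k})>0$, and let $\mathbb Q_K$ be its law tilted by $\prod_k\beta_k$. Suppose that $A\ge1$, $0\le\mathcal E\le AK$, and, conditionally on $X_{0:k-1}$,*
$$|\log\mathbb E\beta_k|\le A/K,\qquad\|\beta_k-1\|_4^2\le\mathcal E/K,\qquad\|1/\beta_k\|_4\le A.\tag{2}$$
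*Then, with a constant depending only on $A$, `KIN` satisfies*
$$\mathrm{MSE}+\|\mathbb E\mu_K-\mathbb Q_K\|_{\rm TV}\le C_A\,\frac{1+\mathcal E+(\mathcal EK)^{1/3}}N .$$

The proof is in Appendix B.1. The particle-space weight $\exp(h\,w_{\texttt{AFDPS}})$, with bounded potential, has $\mathcal E=O(1/K)$. Its error relative to its own discretized target is therefore $O(1/N)$ on every grid. **Under optimal stepwise resampling, path and particle weights are separated by a factor $K^{1/3}$, although their marginal flows agree.**

The threshold is also visible in the generated samples alone. Let $\nu_K$ be the terminal marginal of $\mu_K$.

**Theorem 3.3 (Consistency Threshold).** *Let Assumption 2.1 hold, with $d\ge2$ and $\sigma(\cdot,1)\not\equiv0$. Let $N=N(K)$ and $K\to\infty$. There exist unbiased rules for which $\nu_K\to q$ weakly in probability if and only if $N^3/K\to\infty$. In that case `KIN` is such a rule.*

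Below the threshold, the choice of rule no longer affects the limit.

**Theorem 3.4 (Collapse to Guidance).** *Let Assumption 2.1 hold, with $\sigma\ne0$ almost everywhere. Suppose $N^3/K\to0$ and $N\to N_*\in\{1,2,\dots,\infty\}$. For any unbiased rules,*
$$\mathbb E\iint(1\wedge|x-y|)\,\nu_K(dx)\,\nu_K(dy)\to0 .$$
*Moreover, $\mathbb E\nu_K$ converges weakly to the terminal law of the guided diffusion with potential $G_*=r+(G-r)/N_*$.*

Thus, even with $N\to\infty$, the sampler below the threshold only replaces guidance by $G$ with guidance by $r$. That selection among candidates from a single point produces a gradient drift is known; see Zhu et al. (2026). Theorem 3.4 shows that every unbiased rule is forced into this regime. The two proofs are in Appendices B.3 and B.4.

## 4 Example: A Solvable Model

Take $r=0$, $V=1$ and $G(x)=\theta^\top x$, and put $\Theta=|\theta|^2>0$. The weights, which must undo the guidance, are i.i.d. lognormal. Define
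$$\mathcal C_{j,k}=\sum_\alpha\Big(\frac{\text{number of descendants of }\alpha\text{ in generation }k}{N}\Big)^2,\tag{3}$$
where $\alpha$ ranges over generation $j$. In this model, for a rule that ignores positions, $\mathbb E\,\mathcal C_{0,K}$ is exactly the mean squared error for any function of $X_0$ with unit variance. The general link between families and variance goes back to Chan and Lai (2013).

**Proposition 4.1.** *In this model, with $N\geq2$:*

1. *For every $N$ and $K$, `KIN` minimizes $\mathbb E\,\mathcal C_{0,K}$ over all unbiased rules. So does systematic resampling, provided children are kept in the order of their parents.*
2. *A rule that sees only the current weights, in a fresh uniformly random order, has $\mathbb E\,\mathcal C_{0,K}\ge c_\Theta\min\{1,K^{1/2}/N\}$. Shuffled systematic resampling attains this order. Multinomial resampling has order $\min\{1,K/N\}$.*
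3. *Multinomial resampling on any deterministic subset of the steps that includes the last has $\lim_N N\,\mathbb E\,\mathcal C_{0,K}\ge e\Theta$. For $1\le\Theta\le K$ and an absolute constant $C$, `KIN` has*
$$\limsup_N N\,\mathbb E\,\mathcal C_{0,K}\le1+K(e^{\Theta/K}-1)+C(\Theta K)^{1/3}.$$

The last bound is $(1+o(1))\Theta$ when $\Theta\ll K\ll\Theta^2$. In this range, `KIN` at every step improves on the best deterministic multinomial schedule by an asymptotic factor of at least $e$. The proof is in Appendix B.5.

## 5 Conclusion

Resampling Girsanov weights at each of $K$ steps requires $N\gg K^{1/3}$ particles, and `KIN` shows that this many suffice.

The lower bounds concern rules that return $N$ equally weighted particles at every step and are unbiased given the past. They do not cover adaptive skipping of steps, or the modified samplers of Hairer and Weare (2014) and Zhu et al. (2026). The constant $C_A$ grows with $A$, so the cost of an inaccurate intermediate reward remains. We have not proved a matching lower bound for the total variation rate, nor Theorem 3.2 for systematic resampling.

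## Appendix A. Mathematical Properties of the Particle System

### A.1 One-Step Estimates

**Lemma A.1.** *Under Assumption 2.1, condition on $X_{k-1}=x$. Put $x'=x+hv(x,t)$ and $\sigma_h=V(t)(\nabla r(x',t)-\nabla G(x,t))$, where $t=t_{k-1}$. For each $p<\infty$, uniformly in $x,k,K$,*
$$\|\beta_k-1-\sqrt h\,\sigma_h^\top\xi_k\|_p\le C_ph,\qquad \|1/\beta_k\|_p\le C_p .$$
*Also $|\sigma_h|\le C$ and $|\sigma_h-\sigma|\le Ch(1+|x|)$. In particular, (2) holds with $\mathcal E=A$ independent of $K$.*

*Proof.* For small $h$, every $y$ between $x$ and $x'$ satisfies $1+|y|\ge(1+|x|)/2$. Hence $|r(x',t)-r(x,t)|\le Ch$. For the remaining $h$, this bound holds because $r$ is bounded. Expanding $r$ at $x'$ to first and to second order gives
$$|\log\beta_k|\le C\sqrt h(1+|\xi_k|),\qquad|\log\beta_k-\sqrt h\,\sigma_h^\top\xi_k|\le Ch(1+|\xi_k|^2).$$
Now use $|e^z-1-z|\le z^2e^{|z|}$. The bounds on $\sigma_h$ follow from Assumption 2.1. ∎

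From now on we assume (2) with $1/K\le\mathcal E\le AN$, and write $s=\mathcal E/K$. This loses nothing in Theorem 3.2. Raising $\mathcal E$ to $1/K$ changes its bound by a constant factor, and the bound is trivial if $\mathcal E>AN$. Constants in Lemmas A.2–A.4 and Appendix B.1 depend only on $A$.

**Lemma A.2.** *Condition on $\mathcal F_{k-1}$ and drop the index $k$. Let $F$ be a set of $n$ particles and $W_F=\sum_{i\in F}w^i$. Then*
$$\mathbb E\bar\beta^{\,2}\vee\mathbb E\bar\beta^{-1}\le1+C/K,\qquad|\mathbb Ew^i-1|\le C/K,\qquad\|W_F-n\|_2\le C(\sqrt{sn}+n/K).$$

*Proof.* Independence gives $\|\sum_{i\in F}(\beta^i-1)\|_4\le C(\sqrt{sn}+n/K)$. In particular $\|\bar\beta-1\|_4^2\le C(s/N+K^{-2})\le C/K$. Jensen's inequality gives $\|1/\bar\beta\|_4\le A$.

The first claim follows from these bounds, from $\mathbb E\bar\beta=1+O(1/K)$, and from the identity $1/z=1-(z-1)+(z-1)^2/z$. The same identity gives
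$$\mathbb Ew^i=\mathbb E\beta^i-\frac{\operatorname{Var}\beta^i}N-\mathbb E\beta^i\,\mathbb E(\bar\beta-1)+\mathbb E\frac{\beta^i(\bar\beta-1)^2}{\bar\beta}=1+O(1/K),$$
where the last term is bounded by Hölder's inequality. Finally, apply Hölder's inequality to
$$W_F-n=\bar\beta^{-1}\Big(\sum_{i\in F}(\beta^i-1)-n(\bar\beta-1)\Big),$$
using $n/\sqrt N\le\sqrt n$. ∎

Put $\hat Z_k=\bar\beta_1\cdots\bar\beta_k$. For every unbiased rule, induction on $k$ gives the standard identity
$$\mathbb E[\hat Z_k\,\mu_k(f)]=\gamma_k(f).\tag{4}$$

### A.2 Rounding Noise under `KIN`

**Lemma A.3.** *Fix $j\le k-1$, and partition generation $k-1$ into the families $F$ of the particles of generation $j$. Under `KIN`, $n_F'=\sum_{i\in F}n^i_k$ equals $\lfloor W_F\rfloor$ or $\lceil W_F\rceil$. For $\mathcal G_k$-measurable coefficients $c_F$,*
$$\operatorname{Var}\Big(\sum_Fc_Fn'_F\,\Big|\,\mathcal G_k\Big)\le2\sum_Fc_F^2\,u(W_F),\qquad u(y):=\{y\}(1-\{y\}).$$

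*Proof.* While $F$ has two non-integer members, none of its members is paired with an outsider. Its total $Y_F=\sum_{i\in F}y^i$ therefore equals $W_F$ until at most one non-integer member remains. That member then stays between its floor and its ceiling. This proves the first claim, and so $\operatorname{Var}(n_F'\mid\mathcal G_k)=u(W_F)$.

Each $Y_F$ is a martingale along the moves, and one move changes at most two totals. Hence $(\sum_Fc_F\Delta Y_F)^2\le2\sum_Fc_F^2(\Delta Y_F)^2$. Sum over the moves and take expectations. ∎

The next lemma produces the exponent $1/3$.

**Lemma A.4.** *Fix a particle of generation $j$, and let $W_k$ be the total weight of its family in step $k$. Under `KIN`, for $1\le m\le K-j$,*
$$\mathbb E\Big[\sum_{k=j+1}^{j+m}u(W_k)\,\Big|\,\mathcal F_j\Big]\le Cb,\qquad b:=(sm^2)^{1/3}.$$

*Proof.* Condition on $\mathcal F_j$. Let $n_k$ be the size of the family in generation $k$, so $n_j=1$. Lemma A.2 gives $\mathbb E[W_k\mid\mathcal F_{k-1}]\le(1+C/K)n_{k-1}$, hence $\mathbb En_k\le C$. Since $n_{k-1}$ is an integer, $u(W_k)\le|W_k-n_{k-1}|$.

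If $b\le1$, use Lemma A.2 with $\sqrt n\le n$ and $1/K\le\sqrt s$. The sum is then at most $Cm\sqrt s=Cb^{3/2}\le Cb$. Now let $b>1$.

**Step 1: Large families.** With $n=n_{k-1}$, we claim that
$$\mathbb E[u(W_k)\mathbf 1_{W_k>b}\mid\mathcal F_{k-1}]\le Cn\big(\sqrt{s/b}+1/K\big).$$
For $n\ge b$ this follows directly from Lemma A.2. For $n<b$, combine Lemma A.2 with Cauchy–Schwarz and $\mathbb P(W_k>b\mid\mathcal F_{k-1})\le Cn/b$. These steps contribute at most $C(m\sqrt{s/b}+1)\le Cb$.

**Step 2: Small families.** Let $\phi(y)=(b+1)y-y^2/2$ on $[0,b+1]$, extended by a constant. It is concave and nondecreasing, with $\phi(0)=0$. By Lemma A.3,
$$\mathbb E[\phi(n_k)\mid\mathcal G_k]\le\phi(W_k)-\tfrac12u(W_k)\mathbf 1_{W_k\le b}.$$
Jensen's inequality, with $\phi(ay)\le a\phi(y)$ for $a\ge1$, gives $\mathbb E\phi(W_k)\le(1+C/K)\,\mathbb E\phi(n_{k-1})$. Moreover $0\le\mathbb E\phi(n_k)\le(b+1)\mathbb En_k\le Cb$. Summing over $k$ shows that these steps also contribute at most $Cb$. ∎

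### A.3 Noise Forced on Every Rule

In this subsection, Assumption 2.1 holds and the rule is any unbiased rule. Lemma A.2 gives $\mathbb E\hat Z_k^2+\mathbb E\hat Z_k^{-1}\le C$. By (1), (4) and Cauchy–Schwarz, for path functions $f$ and events $H$,
$$\mathbb E\mu_k(|f|)\le C\,\mathbb P_K(f^2)^{1/2},\qquad\mathbb E\mu_k(H)\ge c\,\mathbb P_K(H)^2.\tag{5}$$

We use standard facts about the base Euler chain. It converges weakly to the base diffusion, has bounded moments, and satisfies $\|X_k-X_j\|_p\le C_p\sqrt{t_k-t_j}$. The marginals of the diffusion have bounded densities and full support. Indeed, given the Brownian path, $X_t$ is the image of $X_0$ under a bi-Lipschitz bijection with deterministic constants.

For $\kappa>0$, call a particle of generation $k$ *active* if $(X_k,t_k)$ lies in the relatively open set
$$\mathcal D_\kappa=\{(x,t):|x|<1/\kappa,\ |\sigma(x,t)|>\kappa\}.$$

**Lemma A.5.** *Let $K\ge K_0(\kappa)$. If a set $F$ of $n$ particles of generation $k-1$ contains $g$ active ones, then*
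$$\mathbb E[(n_F'-n)^2\mid\mathcal F_{k-1}]\ge c_\kappa(1-n/N)\sqrt{g/K}.$$

*Proof.* Condition on $\mathcal F_{k-1}$ and put $Y=\sum_i(\mathbf 1_F(i)-n/N)\beta^i$, so that $W_F-n=Y/\bar\beta$. Integrality, unbiasedness and Cauchy–Schwarz give, in turn,
$$\mathbb E(n'_F-n)^2\ge\mathbb E|n'_F-n|\ge\mathbb E|Y/\bar\beta|\ge(\mathbb E|Y|^{1/2})^2/\,\mathbb E\bar\beta .$$
Obtain $Y'$ from $Y$ by replacing the $g$ active weights in $F$ with independent copies. Then $2\mathbb E|Y|^{1/2}\ge\mathbb E|Y-Y'|^{1/2}$. Here $Y-Y'=(1-n/N)S$, where $S$ is a sum of $g$ independent centred variables. Lemma A.1 gives $\mathbb ES^2\ge c_\kappa gh$ and $\mathbb ES^4\le C(gh)^2$. The Paley–Zygmund inequality yields $\mathbb E|S|^{1/2}\ge c_\kappa(gh)^{1/4}$. ∎

Fix $j$ and put $a_k=\mathbb E\,\mathcal C_{j,k}$, with $\mathcal C_{j,k}$ as in (3). For $\alpha$ in generation $j$, let $Nx_\alpha$ be its number of descendants in generation $k$, and let $Ny_\alpha$ of them be active. Set
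$$\lambda=\sqrt{K/N^3},\qquad p_k=\mathbb E\sum_\alpha y_\alpha,\qquad J_k=\mathbb E\sum_\alpha(1-x_\alpha)\sqrt{y_\alpha}.$$
Expand $n'^2=n^2+2n(n'-n)+(n'-n)^2$ for each family. Lemmas A.2 and A.5 give
$$a_{k+1}\ge(1-C/K)\,a_k+c_\kappa\lambda J_k/K,\tag{6}$$
where $C$ does not depend on $\kappa$.

Since $y_\alpha\le x_\alpha$, we have $\mathbb E\sum(1-x_\alpha)y_\alpha\ge p_k-a_k$ and $\mathbb E\sum y_\alpha^2\le a_k$. The bound $\sqrt y\ge y$, and Hölder's inequality with $y=(\sqrt y)^{2/3}(y^2)^{1/3}$, respectively give
$$J_k\ge p_k-a_k,\qquad J_k\ge(p_k-a_k)_+^{3/2}\,a_k^{-1/2}.\tag{7}$$

## Appendix B. Proofs for Sections 3 and 4

### B.1 General Error Bound

*Proof of Theorem 3.2.* Fix $|\varphi|\le1$ and put $\psi_k=\mathbb E[\varphi\,\beta_{k+1}\cdots\beta_K\mid X_{0:k}]$. Then $|\psi_k|\le e^A$.

**Step 1: Increments of $\psi$.** For any collection of disjoint intervals $(i,j]$,
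$$\sum_{(i,j]}\gamma_j\big((\psi_j-\psi_i)^2\big)\le C.\tag{8}$$
To see this, let $\mathbb P^*$ have density $\prod_k\beta_k/\mathbb E[\beta_k\mid X_{0:k-1}]$ relative to the proposal. Then $\gamma_j\le e^A\mathbb P^*$ on events determined by $X_{0:j}$, and
$$\mathbb E^*[\psi_k\mid X_{0:k-1}]=\frac{\psi_{k-1}}{\mathbb E[\beta_k\mid X_{0:k-1}]}=\psi_{k-1}+O(1/K).$$
Under $\mathbb P^*$, the process $\psi$ is thus a bounded martingale plus a process of total variation at most $C$. This implies (8).

**Step 2: A stopped martingale.** Let a superscript $i$ denote evaluation on the $i$th extended path in step $k$. Then $\hat Z_k\mu_k(\psi_k)-\hat Z_{k-1}\mu_{k-1}(\psi_{k-1})=D_k+R_k$, where
$$D_k=\frac{\hat Z_{k-1}}N\sum_i(\beta_k^i\psi_k^i-\psi_{k-1}^i),\qquad R_k=\frac{\hat Z_k}N\sum_i(n_k^i-w_k^i)\psi_k^i .$$
These are centred given $\mathcal F_{k-1}$ and $\mathcal G_k$, respectively. Put $L=2e^{2A}$, and let $\chi_k$ indicate that $\hat Z_0,\dots,\hat Z_k\in[1/L,L]$. Define
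$$M(\varphi)=\mu_0(\psi_0)+\sum_k\chi_{k-1}D_k+\sum_k\chi_kR_k .$$
Its mean is $\gamma_K(\varphi)$, and the first term has variance at most $C/N$. For the second term, note that
$$|\beta_k\psi_k-\psi_{k-1}|\le\sqrt{\beta_k}\,|\psi_k-\psi_{k-1}|+e^A|\beta_k-1|.$$
Conditional independence, the bound $\chi_{k-1}\hat Z_{k-1}^2\le L\hat Z_{k-1}$, (4) and (8) show that its variance is at most $C(1+\mathcal E)/N$.

**Step 3: Chaining over ancestors.** We use a dyadic decomposition, as in the Rademacher–Menshov inequality. With $k_\ell=2^\ell\lfloor(k-1)/2^\ell\rfloor$,
$$\psi_k=(\psi_k-\psi_{k-1})+\psi_0+\sum_{\ell\ge0:\,2^\ell<K}(\psi_{k_\ell}-\psi_{k_{\ell+1}}).$$
Substitution splits $\sum_k\chi_kR_k$ into $R^{\rm new}+R^{\rm init}+\sum_\ell R^{(\ell)}$. Each piece is a sum of orthogonal increments in $k$.

For $R^{\rm new}$, apply Lemma A.3 to singletons, which are the families for $j=k-1$. Using $u(w)\le w$, (4) and (8),
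$$\mathbb E(R^{\rm new})^2\le\frac{2L}N\sum_k\gamma_k\big((\psi_k-\psi_{k-1})^2\big)\le\frac CN .$$

Step $k$ contributes to $R^{(\ell)}$ only if $j<k\le j+2^\ell$ for an odd multiple $j$ of $2^\ell$. The coefficient of a particle is then $\psi_j-\psi_{j-2^\ell}$, evaluated at its ancestor in generation $j$. It is $\mathcal F_j$-measurable and constant on families. Apply Lemma A.3, then $\chi_k\hat Z_k^2\le L^3\hat Z_j$, then Lemma A.4 and (4). This gives
$$\mathbb E(R^{(\ell)})^2\le\frac{C(s4^\ell)^{1/3}}N\sum_j\gamma_j\big((\psi_j-\psi_{j-2^\ell})^2\big)\le\frac{C(s4^\ell)^{1/3}}N,$$
where the last step is (8). The same argument with $j=0$ gives $\mathbb E(R^{\rm init})^2\le C(sK^2)^{1/3}/N$.

The bounds on $\|R^{(\ell)}\|_2$ form a geometric series, and $sK^2=\mathcal EK$. Minkowski's inequality therefore yields
$$\operatorname{Var}M(\varphi)\le C\big(1+\mathcal E+(\mathcal EK)^{1/3}\big)/N.\tag{9}$$

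**Step 4: Normalization.** After centring and halving $\varphi$, we may assume $\mathbb Q_K(\varphi)=0$. Put $Z=\gamma_K(1)\in[e^{-A},e^A]$, $U=M(\varphi)/Z$ and $T=M(1)/Z-1$. Both $U$ and $T$ are centred.

If $\hat Z$ first leaves $[1/L,L]$ in step $k$, then $M(1)$ is $\hat Z_k$ times an average of numbers in $[e^{-A},e^A]$. This forces $|T|>1/2$. On $\{|T|\le1/2\}$ no stopping occurs, and so $\mu_K(\varphi)=U/(1+T)$. Since $|\mu_K(\varphi)|\le1$, in all cases
$$|\mu_K(\varphi)|\le2|U|+2|T|,\qquad|\mu_K(\varphi)-U|\le2|UT|+4T^2 .$$
By (9), the first inequality bounds the mean squared error and the second bounds the bias. ∎

### B.2 Lower Bound for Every Rule

*Proof of Theorem 3.1(1).* For small $\kappa$, the set $\mathcal D_\kappa$ contains a cylinder $O\times I$, with $O$ an open ball and $I$ a compact interval of positive length. Weak convergence, full support and (5) give $p>0$ such that $p_k\ge p$ whenever $t_k\in I$ and $K$ is large.

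Suppose $[t_j,t_{j+m}]\subset I$. We claim that
$$\mathbb E\,\mathcal C_{j,K}\ge c\min\{1,(\lambda m/K)^{2/3}\},\tag{10}$$
with $c$ independent of $j$ and $m$. By (6), the sequence $\tilde a_k=(1-C/K)^{-(k-j)}a_k$ is nondecreasing up to $k=K$, and $a_k\le\tilde a_k\le C'a_k$. If $a_k\ge p/2$ for some $k$, the claim follows. Otherwise, (6) and (7) give
$$\tilde a_{k+1}^{3/2}-\tilde a_k^{3/2}\ge\tfrac32\,\tilde a_k^{1/2}(\tilde a_{k+1}-\tilde a_k)\ge c\lambda/K,\qquad j\le k<j+m .$$
Summing proves (10).

Take $m$ proportional to $K$. Since $\mathcal C_{0,K}\ge\mathcal C_{j,K}$ and $\lambda^{2/3}=K^{1/3}/N$,
$$\mathbb E\,\mathcal C_{0,K}\ge c\min\{1,K^{1/3}/N\}.$$
For bounded $K$, this holds because $\mathcal C_{0,K}\ge1/N$.

The law of $X_0$ under $\mathbb Q_K$ has no atoms. Partition path space, according to $X_0$, into finitely many events $H_l$ with $\mathbb Q_K(H_l)\le\varepsilon$. Each initial family lies in one event. Averaging over all sign choices in $\varphi=\sum_l\pm\mathbf 1_{H_l}$ gives
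$$\mathrm{MSE}\ge\mathbb E\sum_l\big(\mu_K(H_l)-\mathbb Q_K(H_l)\big)^2\ge\mathbb E\,\mathcal C_{0,K}-2\varepsilon .$$
Let $\varepsilon\to0$. ∎

### B.3 Consistency Threshold

*Proof of Theorem 3.3.* Sufficiency follows from Theorem 3.1(2) and weak convergence of the Euler chain.

For necessity, suppose $\lambda$ is bounded below along a subsequence. Since $\sigma(\cdot,1)\not\equiv0$, the interval $I$ in Appendix B.2 can be chosen to end at $1$. Fix a small $\tau>0$, and put $j=\lceil(1-\tau)K\rceil$ and $\rho=\tau^{2/5}$. For large $K$ in the subsequence, (10) gives $\mathbb E\,\mathcal C_{j,K}\ge c\tau^{2/3}$.

Markov's inequality with the twentieth moment gives $\mathbb P_K(|X_K-X_j|>\rho)\le C\tau^2$. By (5), this event has $\mathbb E\mu_K$-mass at most $C\tau$. Two paths that avoid it and share an ancestor in generation $j$ end within $2\rho$ of each other. Hence
$$\mathbb E(\nu_K\otimes\nu_K)\{|x-y|\le2\rho\}\ge c\tau^{2/3}-C\tau .$$
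On the other hand, $q$ has a bounded density and $d\ge2$, so
$$(q\otimes q)\{|x-y|\le2\rho\}\le C\rho^d\le C\tau^{4/5}.$$
The constants do not depend on $\tau$. Consistency would imply $\mathbb E(\nu_K\otimes\nu_K)\to q\otimes q$ weakly. For small $\tau$, the two displays contradict the portmanteau theorem. ∎

### B.4 Collapse to Guidance

*Proof of Theorem 3.4.* Here $\lambda\to\infty$.

**Step 1: The genealogy collapses.** Sum (6) over $k$ and use the first bound in (7). This gives
$$\varepsilon_K:=\max_j\frac1K\sum_{k=j}^{K-1}(1-\mathbb E\,\mathcal C_{j,k})\le\frac{C_\kappa}\lambda+\frac1K\sum_{k<K}(1-p_k).$$
By (5), Jensen's inequality and weak convergence, the last term has limit superior at most
$$C\Big(\int_0^1\mathbb P\big((X_t,t)\notin\mathcal D_\kappa\big)\,dt\Big)^{1/2},$$
where $X_t$ is the base diffusion. This tends to $0$ as $\kappa\to0$, because $\sigma\ne0$ almost everywhere. Thus $\varepsilon_K\to0$.

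**Step 2: The positions collapse.** Let $S_k$ be the expectation of $1\wedge|x-y|$ for the current positions of two independent uniform draws from generation $k$. By (5), for $j\le k$,
$$S_k\le1-\mathbb E\,\mathcal C_{j,k}+C\sqrt{(k-j)/K}.$$
Cutting time into blocks of $m=\lceil\tau K\rceil$ steps gives $K^{-1}\sum_{k<K}S_k\le(1+1/\tau)\varepsilon_K+C\sqrt{m/K}$.

For $j=K-m$, some $k\in[j,K)$ has $1-a_k\le\varepsilon_K/\tau$, and (6) gives $a_K\ge a_k-Cm/K$. Hence $S_K\le\varepsilon_K/\tau+C\sqrt{m/K}$. Letting $K\to\infty$ and then $\tau\to0$,
$$S_K\to0,\qquad K^{-1}\sum_{k<K}S_k\to0.\tag{11}$$

**Step 3: The limiting drift.** Let $f\in C_c^\infty(\mathbb R^d)$ act on the current position. Condition on $\mathcal F_{k-1}$, write $x_i$ for the positions, and put $\delta_i=f(X_k^i)-f(x_i)$ for the extended paths. By unbiasedness,
$$\mathbb E\mu_k(f)-\mu_{k-1}(f)=\frac1N\sum_i(\mathbb Ew^i-1)f(x_i)+\frac1N\sum_i\mathbb E[w^i\delta_i].$$
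The coefficients in the first sum are $O(h)$ and add up to zero. Its unconditional expectation is therefore $O(hS_{k-1})$. For the second sum, Lemma A.1 gives, uniformly in $N$,
$$w^i=1+\sqrt h\Big(\sigma_h(x_i)^\top\xi^i-\frac1N\sum_l\sigma_h(x_l)^\top\xi^l\Big)+O_{L^2}(h).$$
Let $\mathcal L^G$ denote the generator of the diffusion guided by $G$. Taylor expansion of $\delta_i$ yields
$$\mathbb E[w^i\delta_i]=h\Big(\mathcal L^Gf+\big(1-\tfrac1N\big)V\sigma^\top\nabla f\Big)(x_i,t_{k-1})+O\big(h^{3/2}(1+|x_i|^3)\big).$$
The operator on the right is $\mathcal L^{r+(G-r)/N}$.

Let $m^K_t$ be the law of the current position under $\mathbb E\mu_{\lfloor Kt\rfloor}$. These laws have uniformly bounded moments by (5), and $|m_t^K(f)-m^K_{t'}(f)|\le C_f(|t-t'|+h)$. Every subsequence thus has a further subsequence converging, for all $t$, to a weakly continuous flow $m_t$. By (11), this flow satisfies
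$$m_t(f)=m_0(f)+\int_0^tm_{t'}(\mathcal L_{t'}^{G_*}f)\,dt' .$$

The superposition principle (Trevisan, 2016, Theorem 2.5) states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against $m_t(dx)\,dt$, is the marginal flow of a weak solution of the corresponding SDE. Integrability follows from the moment bounds. The SDE has Lipschitz drift, so its law is unique. This identifies the limit. ∎

### B.5 The Solvable Model

*Proof of Proposition 4.1.* The weights in each step are exchangeable and independent of the past.

**(1)** On $\{0,\dots,N\}$ define $U_K(n)=n^2$ and $U_{k-1}(n)=\mathbb E\,\bar U_k(w^1+\dots+w^n)$, where the bar denotes linear interpolation. With $W=w^1+\dots+w^{n-1}$, exchangeability shows that the second difference of $U_{k-1}$ at $n$ is
$$\mathbb E\big[\bar U_k(W+w^n+w^{n+1})-\bar U_k(W+w^n)-\bar U_k(W+w^{n+1})+\bar U_k(W)\big].$$
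This is nonnegative if $U_k$ is convex, so all $U_k$ are convex.

Let $n_k$ be the size of an initial family. By Jensen's inequality, $U_k(n_k)$ is a submartingale under any unbiased rule. It is a martingale if $n_k$ is always the floor or ceiling of $W_k$. `KIN` has this property by Lemma A.3. Order-preserving systematic resampling has it too, since families are intervals of indices. Summing over the families proves the claim.

**(2)** After shuffling, the offspring counts are exchangeable and independent of the past. Since they sum to $N$, we have $\mathbb E[n_k^1n_k^2]=1-\operatorname{Var}(n^1_k)/(N-1)$. Counting pairs in different families gives
$$1-\mathbb E\,\mathcal C_{0,K}=\Big(1-\frac1N\Big)\prod_k\Big(1-\frac{\operatorname{Var}n^1_k}{N-1}\Big).\tag{12}$$
Here $\operatorname{Var}\beta^i\ge\Theta h$ at every position. The proof of Lemma A.5, with $n=g=1$, gives $\operatorname{Var}n_k^1\ge c_\Theta K^{-1/2}$.

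For systematic resampling, $\operatorname{Var}n^1_k=\operatorname{Var}w^1+\mathbb Eu(w^1)\le C_\Theta K^{-1/2}$. For multinomial resampling, $\operatorname{Var}n_k^1=(1-1/N)\,\mathbb E(w^1)^2\asymp1$. Substitute these estimates into (12).

**(3)** Formula (12) also applies to multinomial resampling after time intervals of lengths $\tau_l$, where $\sum_l\tau_l=1$. The accumulated normalized weights are bounded in $L^4$ as $N\to\infty$, so $\mathbb E(w^1)^2\to e^{\Theta\tau_l}$. Since $e^x\ge ex$,
$$N\,\mathbb E\,\mathcal C_{0,K}\to1+\sum_le^{\Theta\tau_l}\ge e\Theta .$$

Under `KIN`, each family size is a martingale. The weights have nonpositive covariances, so
$$\mathbb E(n_k-n_{k-1})^2\le\mathbb En_{k-1}\cdot\operatorname{Var}w^1+\mathbb Eu(W_k).$$
Here $\mathbb En_{k-1}=1$ and $\operatorname{Var}w^1\to e^{\Theta/K}-1$. For $1\le\Theta\le K$, condition (2) holds with an absolute constant $A$ and $\mathcal E=A\Theta$. Sum over $k$, apply Lemma A.4, and average over the $N$ families. ∎
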